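\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\KSD}{\mathsf{KSD}}
\newcommand{\Hent}{\mathsf{H}}
\newcommand{\kk}{\mathsf{k}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\ux}{\underline{x}}
\newcommand{\uy}{\underline{y}}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{Finite-Particle Rates for Stein Variational Gradient Descent by One Change of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
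We give a short proof of the $1/\sqrt N$ rates of \citet{bbg} for $N$-particle Stein Variational Gradient Descent (SVGD) in Kernelized Stein Discrepancy ($\KSD$), in both continuous and discrete time. The proof applies the change of variables formula once, to the map taking the initial configuration to the final one, and takes expectations only at the end. In continuous time it needs no equation for the joint density, no smoothness of that density and no integration by parts. In discrete time, one Lipschitz bound and the completion of a square replace the nonlinear recursion for the potential, the entrywise Jacobian estimates and the interpolation of entropies. Both theorems are recovered in full, including their dependence on the dimension.
\end{abstract}

\section{Introduction}

Let $\pi\propto e^{-V}$ be a probability density on $\R^d$ and let $\kk$ be a symmetric positive-definite kernel. The SVGD algorithm of \citet{liuwang} approximates $\pi$ by moving a configuration $\ux=(x_1,\dots,x_N)\in(\R^d)^N$ along the vector field $F=(F_1,\dots,F_N)$, where
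\[
F_i(\ux)\coloneqq\frac1N\sum_{j=1}^N\Phi(x_i,x_j),\qquad \Phi(z,w)\coloneqq\nabla_2\kk(z,w)-\kk(z,w)\nabla V(w).
\]
With step-size $\eta>0$ the iteration reads
\begin{equation}\label{eq:DT}
\ux(n+1)=\ux(n)+\eta F(\ux(n)),
\end{equation}
and its continuous-time version is
\begin{equation}\label{eq:CT}
\dot{\ux}(t)=F(\ux(t)).
\end{equation}
As in \citet{bbg}, solutions of \eqref{eq:CT} are assumed to exist for all $t\ge0$ from every starting point. The main result of that paper is that the time-averaged empirical measure of the particles is within $O(1/\sqrt N)$ of $\pi$ in expected $\KSD$. This is their Theorem~1 for \eqref{eq:CT} and their Theorem~3 for \eqref{eq:DT}. We reprove both.

\textbf{Challenges in the existing proofs:} The original argument differentiates the relative entropy of the joint law of the particles with respect to $\pi^{\otimes N}$. In continuous time, one shows that the joint density is smooth, writes its transport equation, differentiates under the integral sign and integrates by parts twice. The last two operations call for control at infinity, which takes further work to justify. In discrete time, one interpolates between consecutive laws and differentiates the entropy twice. The second derivative is then controlled by an entrywise Hilbert--Schmidt estimate of the Jacobian of $F$, and by an induction, in two time regimes, on a nonlinear recursion for $N^{-1}\sum_iV(x_i(n))$.

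\textbf{Our contributions:} We follow one trajectory and never differentiate a density or an entropy. The log-likelihood ratio of the configuration with respect to $\pi^{\otimes N}$ drops by exactly the logarithm of the factor by which the dynamics expands $\pi^{\otimes N}$-volume (Lemma~\ref{lem:cov}). The reproducing property shows that the rate of expansion is $N\,\KSD^2$, less a self-interaction term. Taking expectations gives Theorem~\ref{thm:CT}, under weaker regularity assumptions than the original ones.

The larger saving is in discrete time (Theorem~\ref{thm:DT}), where the same lemma is applied to the $T$-fold iterate of the update. Completing a square shows that the average potential increases by $O(\eta d)$ per step at \emph{every} configuration, so there is no recursion to solve. A Lipschitz bound for $F$ on sublevel sets of the potential then controls the Jacobian determinant through its eigenvalues, so no entry of the Jacobian has to be estimated. The same bound gives the injectivity that the change of variables requires.

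Beyond calculus, we use only the reproducing property and Liouville's determinant formula, both stated below. We do not revisit the Wasserstein and propagation of chaos results that \citet{bbg} deduce from their continuous-time theorem.

\textbf{Past works:} For mean-field SVGD, the dissipation of relative entropy at rate $\KSD^2$ and the associated descent lemmas were developed by \citet{liu17}, \citet{korba} and \citet{salim}. Combining a Taylor bound for $V$ with a lower bound on a log-determinant, as we do in Lemma~\ref{lem:step}, goes back to \citet{liu17}. The average potential was used as a Lyapunov function by \citet{lln}. The first finite-particle rate, of order $1/\sqrt{\log\log N}$, is due to \citet{shi}.

The idea of comparing the joint law with $\pi^{\otimes N}$, and the identity \eqref{eq:div} below, belong to \citet{bbg}. They also write down the change of variables formula, but in continuous time they use it only to prove regularity of the density. \citet{he} extend their transport equation argument to regularized SVGD, \citet{teolis} adapt the joint entropy method to Riesz kernels, and \citet{bbk} use their theorem as an input. Following a log-density along trajectories is classical, and was done for SVGD by \citet{hanliu}. Our quantity $W_G$ is the integrated dissipation function of statistical mechanics \citep{evans}.

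Recently \citet{lgln} obtained the discrete-time rate after $N^2$ iterations, for a class of targets that includes Gaussians. Proposition~\ref{prop:fast} shows that a few more lines give this iteration count here too. Our comparison with that work rests on its main text, not its appendices. Its step-size suggests that it also uses a linear-in-time bound on the potential and an estimate like \eqref{eq:HS}, and we claim no priority for either. Our proof of Theorem~\ref{thm:DT} does not need \eqref{eq:HS}.

\textbf{Notation:} We write $U(\ux)\coloneqq\sum_iV(x_i)$ and $\Pi\coloneqq\pi^{\otimes N}\propto e^{-U}$, and we identify laws with their densities. The Jacobian matrix of a map $G$ is $JG$. A subscript $1$ or $2$ on a differential operator indicates the argument on which it acts. The positive and negative parts of $u$ are $u^+$ and $u^-$.

\section{Continuous-time Finite-Particle Rates in KSD}\label{sec:CT}

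Let $\HH_0$ be the reproducing kernel Hilbert space of $\kk$ and let $\HH\coloneqq\HH_0^d$. The Stein operator and the $\KSD$ \citep{chw,llj,gorham} are
\[
\mathcal T_\pi f\coloneqq\dv f-\nabla V\cdot f,\qquad
\KSD(P\|\pi)\coloneqq\sup_{\|f\|_\HH\le1}\int\mathcal T_\pi f\,\dd P .
\]

\begin{assumption}\label{ass:reg}
The functions $\kk$ and $V$ are $\mathcal C^2$, and $\ux(0)$ has a density.
\end{assumption}

For a $\mathcal C^2$ kernel, every $g\in\HH_0$ is $\mathcal C^1$, the partial derivatives $\partial_{2,l}\kk(\cdot,w)$ lie in $\HH_0$, and
\begin{equation}\label{eq:rep}
g(w)=\langle g,\kk(\cdot,w)\rangle_{\HH_0},\qquad
\partial_lg(w)=\langle g,\partial_{2,l}\kk(\cdot,w)\rangle_{\HH_0},\qquad 1\le l\le d;
\end{equation}
see \citet[Lemma 4.34 and Corollary 4.36]{steinwart}. Thus $\mathcal T_\pi f(w)=\langle f,\Phi(\cdot,w)\rangle_\HH$ for $f\in\HH$. Put
\[
\phi_{\ux}\coloneqq\frac1N\sum_j\Phi(\cdot,x_j)\in\HH,\qquad
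S(\ux)\coloneqq\KSD\Big(\frac1N\sum_i\delta_{x_i}\Big\|\pi\Big).
\]
Then $N^{-1}\sum_i\mathcal T_\pi f(x_i)=\langle f,\phi_{\ux}\rangle_\HH$, and hence
\begin{equation}\label{eq:phi}
F_i(\ux)=\phi_{\ux}(x_i),\qquad S(\ux)=\|\phi_{\ux}\|_\HH,\qquad
\sum_i\mathcal T_\pi\phi_{\ux}(x_i)=NS(\ux)^2 .
\end{equation}

For a random configuration $X$ with density $p$, let $\ell(X)\coloneqq\log\big(p(X)/\Pi(X)\big)$ denote its log-likelihood ratio, always formed with the density of $X$ itself. It is almost surely finite, and
\begin{equation}\label{eq:ell}
\E[\ell(X)^-]\le\E\big[e^{-\ell(X)}\big]=\int_{\{p>0\}}\Pi\le1,\qquad
\E[\ell(X)]=\KL(p\|\Pi)\in[0,\infty].
\end{equation}
Both theorems rest on the following form of the change of variables formula.

\begin{lemma}\label{lem:cov}
Let $O\subset(\R^d)^N$ be open, and let $G:O\to(\R^d)^N$ be injective and $\mathcal C^1$ with nonsingular Jacobian. If $X$ has a density and takes values in $O$, then $G(X)$ has a density and, almost surely,
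\[
\ell(G(X))+W_G(X)=\ell(X),\qquad\text{where}\quad W_G\coloneqq\log|\det JG|-(U\circ G-U).
\]
\end{lemma}

\begin{proof}
If $X$ has density $p$, then $G(X)$ has the density $q$ given on $G(O)$ by $(q\circ G)\,|\det JG|=p$. Divide this by $(\Pi\circ G)\,e^{U\circ G-U}=\Pi$ and take logarithms.
\end{proof}

For the dynamics \eqref{eq:CT}, let $p^N(t)$ be the law of $\ux(t)$ and let $\Hent(t)\coloneqq\KL(p^N(t)\|\pi^{\otimes N})$. Set $\mu^N(t)\coloneqq N^{-1}\sum_i\delta_{x_i(t)}$ and $\mu^N_{av}\coloneqq N^{-1}\int_0^N\mu^N(t)\,\dd t$. The self-interaction of a particle is measured by
\[
C^*(z)\coloneqq-(\dv_2\Phi)(z,z)=\nabla_2\kk(z,z)\cdot\nabla V(z)+\kk(z,z)\Delta V(z)-\Delta_2\kk(z,z),
\]
and we write $\bar C(\ux)\coloneqq N^{-1}\sum_iC^*(x_i)$.

\begin{theorem}\label{thm:CT}
Under Assumption~\ref{ass:reg}, for every $T>0$,
\begin{align}
\frac1T\int_0^T\E[\KSD^2(\mu^N(t)\|\pi)]\,\dd t&\le\frac{\Hent(0)}{NT}+\frac1{NT}\int_0^T\E[\bar C(\ux(t))]\,\dd t,\label{eq:main1}\\
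\Hent(T)&\le\Hent(0)+\int_0^T\E[\bar C(\ux(t))]\,\dd t.\label{eq:main2}
\end{align}
If $C^*\coloneqq\sup_zC^*(z)$ is finite and $h\coloneqq\sup_M M^{-1}\KL(p^M(0)\|\pi^{\otimes M})$, then
\begin{equation}\label{eq:main3}
\big(\E[\KSD(\mu^N_{av}\|\pi)]\big)^2\le\frac1N\int_0^N\E[\KSD^2(\mu^N(t)\|\pi)]\,\dd t\le\frac{h+C^*}{N}.
\end{equation}
\end{theorem}

\begin{remark}
This is \citet[Theorem 1]{bbg}, where $\kk$ and $V$ are $\mathcal C^3$ and the initial density is $\mathcal C^2$. The integral of $\bar C$ is a Lebesgue integral over time and the sample space. The bounds \eqref{eq:main1} and \eqref{eq:main2} are asserted whenever their right-hand sides are defined, that is, do not involve $\infty-\infty$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:CT}]
In $F_i(\ux)=\phi_{\ux}(x_i)$, the variable $x_i$ appears as the point of evaluation and in the summand $N^{-1}\Phi(\cdot,x_i)$ of $\phi_{\ux}$. So $\dv_{x_i}F_i=(\dv\phi_{\ux})(x_i)-C^*(x_i)/N$, and \eqref{eq:phi} gives
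\begin{equation}\label{eq:div}
\dv F-\nabla U\cdot F=NS^2-\bar C .
\end{equation}
Let $G$ be the flow map $\ux(0)\mapsto\ux(T)$. Since $F$ is $\mathcal C^1$, the map $G$ is injective and $\mathcal C^1$, and it satisfies Liouville's formula $\det JG(\ux(0))=\exp\int_0^T\dv F(\ux(t))\,\dd t$ \citep[Chapter V]{hartman}. Also $U(\ux(T))-U(\ux(0))=\int_0^T(\nabla U\cdot F)(\ux(t))\,\dd t$. Hence $W_G$ is the integral of \eqref{eq:div} along the trajectory, and Lemma~\ref{lem:cov} reads
\begin{equation}\label{eq:path}
\ell(\ux(T))+N\int_0^TS(\ux(t))^2\,\dd t=\ell(\ux(0))+\int_0^T\bar C(\ux(t))\,\dd t\qquad\text{a.s.}
\end{equation}
We may assume that $\Hent(0)$ and $\E\int_0^T\bar C^+\dd t$ are finite, since otherwise \eqref{eq:main1} and \eqref{eq:main2} say nothing. Both terms on the right of \eqref{eq:path} then have integrable positive part. Both terms on the left have integrable negative part, by \eqref{eq:ell}. So all four are integrable, and
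\[
\Hent(T)+N\int_0^T\E[S(\ux(t))^2]\,\dd t=\Hent(0)+\int_0^T\E[\bar C(\ux(t))]\,\dd t .
\]
The two terms on the left are nonnegative. Dropping the first gives \eqref{eq:main1}, and dropping the second gives \eqref{eq:main2}.

Finally, $\KSD(\cdot\|\pi)$ is a supremum of linear functionals, so $\KSD(\mu^N_{av}\|\pi)\le N^{-1}\int_0^NS(\ux(t))\,\dd t$. The Cauchy--Schwarz inequality and \eqref{eq:main1} with $T=N$ now give \eqref{eq:main3}.
\end{proof}

\section{Discrete-time Finite-Particle Rates in KSD}\label{sec:DT}

We turn to the iteration \eqref{eq:DT}. Now $T$ is the number of steps, $\mu^N_n\coloneqq N^{-1}\sum_i\delta_{x_i(n)}$, and $p(0)$ is a density on $(\R^d)^N$.

\begin{assumption}\label{ass:DT}
The functions $\kk$ and $V$ are $\mathcal C^2$, and the following hold with positive constants $A,B,C_V,c^*,C_{KL}$ and some $\alpha\in[0,1/2]$.
\begin{itemize}
\item[(a)] The kernel and its partial derivatives of orders one and two are at most $B$ in absolute value.
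\item[(b)] $V>0$ and $\|\nabla V\|\le AV^\alpha$ on $\R^d$.
\item[(c)] $\|\nabla^2V\|_{op}\le C_V$ on $\R^d$.
\item[(d)] $C^*(z)\le c^*d$ for all $z\in\R^d$.
\item[(e)] $\KL(p(0)\|\pi^{\otimes N})\le C_{KL}Nd$.
\end{itemize}
\end{assumption}

\begin{theorem}\label{thm:DT}
Under Assumption~\ref{ass:DT} there are $a,b>0$, depending only on $A,B,C_V,c^*,C_{KL}$, with the following property. Let $K>0$ be such that $\mathcal S_K\coloneqq\{U\le NK\}$ has probability at least $1/2$ under $p(0)$, and let $p_K(0)$ be $p(0)$ conditioned on $\mathcal S_K$. For any $D\ge d+\sqrt d\,K^\alpha$ and $\gamma\ge1+2\alpha$, set
\[
\eta=\frac{a}{DN^{\gamma}},\qquad T=\lceil N^{1+\gamma}\rceil .
\]
Then
\begin{equation}\label{eq:DT1}
\E_{p_K(0)}\Big[\frac1T\sum_{n=0}^{T-1}\KSD^2(\mu^N_n\|\pi)\Big]\le\frac{b\,d\,D}{N},
\end{equation}
and for every $\epsilon>0$,
\begin{equation}\label{eq:DT2}
\mathbb P_{p(0)}\Big(\frac1T\sum_{n=0}^{T-1}\KSD^2(\mu^N_n\|\pi)>\frac{b\,d\,D}{N\epsilon}\Big)\le\epsilon+\mathbb P_{p(0)}\big(\ux(0)\notin\mathcal S_K\big).
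\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:DT}.

\begin{remark}
Theorem 3 of \citet{bbg} is the case
\[
\alpha<\frac12,\qquad D=d^{\frac{1+\alpha}{2(1-\alpha)}}+\sqrt d\,K^\alpha+d,\qquad\gamma=\frac{1+\alpha}{1-2\alpha}.
\]
Indeed $\gamma\ge(1-2\alpha)^{-1}\ge1+2\alpha$ and $1+\gamma=\frac{2-\alpha}{1-2\alpha}$, so the step-size, the number of iterations (rounded up to an integer) and both bounds are theirs.
\end{remark}

The next statement is not needed for either theorem. It shows that the same argument allows larger steps when one inequality is sharpened, and it is proved in Appendix~\ref{app:fast}.

\begin{proposition}\label{prop:fast}
With $b$ doubled, Theorem~\ref{thm:DT} holds for every $\gamma\ge2\alpha$. In particular, $\lceil N^{1+2\alpha}\rceil$ iterations suffice.
\end{proposition}

\begin{remark}
If $V>0$ and (c) holds, then $0<V(z-\nabla V(z)/C_V)\le V(z)-\|\nabla V(z)\|^2/(2C_V)$. So (b) is automatic with $\alpha=1/2$ and $A=\sqrt{2C_V}$, and Proposition~\ref{prop:fast} gives the iteration count $N^2$ of \citet[Theorem 3]{lgln}. This comparison concerns only the dependence on $N$.
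\end{remark}

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:DT}}\label{app:DT}

Assumption~\ref{ass:DT} is in force. For $R>0$, define
\[
O_R\coloneqq\{U<NR\},\qquad L_R\coloneqq2B\big(d+C_V+A\sqrt d\,R^\alpha\big).
\]
The open set $O_R$ need not be convex, so a bound on $JF$ there would not by itself make the update injective. We therefore estimate differences directly.

\begin{lemma}\label{lem:lip}
For $\ux\in O_R$ and any $\uy\in(\R^d)^N$, we have $\|F(\ux)-F(\uy)\|\le L_R\|\ux-\uy\|$.
\end{lemma}

\begin{proof}
Add and subtract $\kk(z',w')\nabla V(w)$, and use (a) and (c), to get
\begin{equation}\label{eq:Philip}
\|\Phi(z,w)-\Phi(z',w')\|\le\lambda(w)\big(\|z-z'\|+\|w-w'\|\big),
\end{equation}
where $\lambda(w)\coloneqq B(d+C_V+\sqrt d\,\|\nabla V(w)\|)$. By (b) and the concavity of $u\mapsto u^{2\alpha}$, we have $N^{-1}\sum_j\|\nabla V(x_j)\|^2\le A^2R^{2\alpha}$. Hence $(N^{-1}\sum_j\lambda(x_j)^2)^{1/2}\le L_R/2$, and Cauchy--Schwarz gives
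\[
\|F_i(\ux)-F_i(\uy)\|\le\frac1N\sum_j\lambda(x_j)\big(\|x_i-y_i\|+\|x_j-y_j\|\big)
\le\frac{L_R}2\Big(\|x_i-y_i\|+\frac{\|\ux-\uy\|}{\sqrt N}\Big).
\]
Now take the Euclidean norm over $i$.
\end{proof}

\begin{lemma}\label{lem:step}
Suppose $\eta L_R\le1/2$, and let $G\coloneqq\operatorname{Id}+\eta F$.
\begin{itemize}
\item[(i)] Everywhere, $U\circ G-U\le\eta NBd/2$.
\item[(ii)] On $O_R$, the map $G$ is injective, its Jacobian is nonsingular, and
\[
W_G\ge\tfrac12\eta NS^2-\eta c^*d-Nd\,\eta^2L_R^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:rep} and (a), the functions $\kk(\cdot,z)$ and $\partial_{2,l}\kk(\cdot,z)$ have squared $\HH_0$-norm at most $B$. So \eqref{eq:rep} and \eqref{eq:phi} give $\|F\|^2\le NBS^2$ and $|\dv\phi_{\ux}|\le\sqrt{Bd}\,S(\ux)$. Since $\eta BC_V\le\eta L_R\le1$, Taylor's formula and (c) yield
\begin{equation}\label{eq:taylor}
U\circ G-U\le\eta\,\nabla U\cdot F+\tfrac12\eta^2C_V\|F\|^2\le\eta\,\nabla U\cdot F+\tfrac12\eta NS^2 .
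\end{equation}
By \eqref{eq:phi}, $\nabla U\cdot F=\sum_i(\dv\phi_{\ux})(x_i)-NS^2$. The right side of \eqref{eq:taylor} is therefore at most $\eta N(\sqrt{Bd}\,S-S^2/2)\le\eta NBd/2$. This proves (i).

On $O_R$, Lemma~\ref{lem:lip} gives $\|G(\ux)-G(\uy)\|\ge\|\ux-\uy\|/2$, so $G$ is injective. It also shows that each of the $Nd$ complex eigenvalues $\zeta$ of $\eta JF$, counted with multiplicity, has $|\zeta|\le\eta L_R\le1/2$. Hence $JG$ is nonsingular. The power series of the logarithm gives $|\log(1+\zeta)-\zeta|\le|\zeta|^2$, so
\begin{equation}\label{eq:logdet}
\log|\det JG|=\sum_\zeta\operatorname{Re}\log(1+\zeta)\ge\eta\dv F-\sum_\zeta|\zeta|^2\ge\eta\dv F-Nd\,\eta^2L_R^2 .
\end{equation}
Subtract \eqref{eq:taylor} from \eqref{eq:logdet} and use \eqref{eq:div} and (d) to obtain (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:DT}]
Put $c\coloneqq2B(1+C_V+2A)$, $a\coloneqq1/(4c)$ and $R\coloneqq K+2N$. Since $R^\alpha\le K^\alpha+2N^\alpha$, we have
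\begin{equation}\label{eq:params}
L_R\le cDN^\alpha,\qquad \eta L_R\le\frac14,\qquad \frac{aN}D\le\eta T\le\frac{2aN}D,\qquad aB\le\frac18 .
\end{equation}
By Lemma~\ref{lem:step}(i), $U/N$ increases by at most $\eta TBd/2\le N$ in up to $T$ steps. So $G^n(O_{K+1})\subset O_R$ for all $n\le T$. By Lemma~\ref{lem:step}(ii) and the chain rule, the iterate $G^T$ is then injective with nonsingular Jacobian on $O_{K+1}\supset\mathcal S_K$, and $W_{G^T}=\sum_{n<T}W_G\circ G^n$ there. For $\ux(0)\sim p_K(0)$, Lemma~\ref{lem:cov} applied to $G^T$ gives
\[
\ell(\ux(T))+\frac{\eta N}2\sum_{n<T}S(\ux(n))^2\le\ell(\ux(0))+\eta Tc^*d+TNd\,\eta^2L_R^2\qquad\text{a.s.}
\]
Taking expectations and using \eqref{eq:ell}, we obtain
\begin{equation}\label{eq:three}
\E_{p_K(0)}\Big[\frac1T\sum_{n<T}S(\ux(n))^2\Big]\le\frac{2\,\KL(p_K(0)\|\Pi)}{N\eta T}+\frac{2c^*d}N+2d\,\eta L_R^2 .
\end{equation}
Let $X\sim p(0)$. Since $p_K(0)\le2p(0)$, it follows from \eqref{eq:ell} and (e) that
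\[
\KL(p_K(0)\|\Pi)\le\log2+2\,\E[\ell(X)^+]\le\log2+2(C_{KL}Nd+1)\le(2C_{KL}+3)Nd .
\]
Also $\eta L_R^2\le\frac c4DN^{2\alpha-\gamma}\le cD/(4N)$. Inserting these two bounds and \eqref{eq:params} into \eqref{eq:three} proves \eqref{eq:DT1} with $b\coloneqq c(16C_{KL}+25)+2c^*$. Markov's inequality, applied conditionally on $\ux(0)\in\mathcal S_K$, gives \eqref{eq:DT2}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fast}}\label{app:fast}

Keep the constants above; \eqref{eq:params} remains valid for $\gamma\ge2\alpha$. We sharpen the last step of \eqref{eq:logdet} using Schur's inequality $\sum_\zeta|\zeta|^2\le\eta^2\|JF\|_{HS}^2$, where $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm. The $(i,j)$ block of $JF(\ux)$ is
\[
\mathbf 1_{\{i=j\}}\,(J\phi_{\ux})(x_i)+N^{-1}J_2\Phi(x_i,x_j).
\]
By \eqref{eq:rep} we have $\|(J\phi_{\ux})(x_i)\|_{HS}^2\le Bd\,S^2$, and by \eqref{eq:Philip} we have $\|J_2\Phi(x_i,x_j)\|_{HS}^2\le d\,\lambda(x_j)^2$. Therefore, on $O_R$,
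\begin{equation}\label{eq:HS}
\|JF\|_{HS}^2\le2NBd\,S^2+\tfrac12d\,L_R^2 .
\end{equation}
As $\eta Bd\le aB\le1/8$, the bound in Lemma~\ref{lem:step}(ii) can be replaced by
\[
W_G\ge\tfrac14\eta NS^2-\eta c^*d-\tfrac12d\,\eta^2L_R^2 .
\]
In \eqref{eq:three}, this doubles the first two terms on the right and replaces the third by $2d\,\eta L_R^2/N$. For $\gamma\ge2\alpha$ we have $\eta L_R^2\le cD/4$, so \eqref{eq:DT1} and \eqref{eq:DT2} hold with $2b$ in place of $b$. \qed

\end{document}
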